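# Tight Bounds on Approximate Pricing for Euclidean Routing with Probabilistic Customers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory is needed to price routes in the Vehicle Routing Problem with Probabilistic Customers (VRP-PC), when customers realize independently and costs are Euclidean distances in a fixed dimension $d$. The recursion of Lagos, Klapp and Toriello remembers the last $k$ customers of a route, where $k$ grows as the error tolerance $\epsilon$ or the realization probabilities decrease.

We consider all state networks whose shortest paths reproduce expected route costs within relative error $\epsilon$. Up to factors polynomial in the number of customers, the worst-case number of states is $2^{\Theta(\epsilon^{-d/(d+1)})}$ for arbitrary probabilities. It is $2^{\Theta(\log^2(1/\epsilon))}$ when the probabilities are bounded below by a fixed $p<1$. The upper bounds yield an efficient approximation scheme for the set partitioning relaxation over any route set given by an explicit state network. Under the Satisfiability Hypothesis, no algorithm for this relaxation improves the exponent $d/(d+1)$ for arbitrary probabilities, even on two-vehicle instances with time windows.

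**Keywords:** vehicle routing; probabilistic routing; column generation; lower bounds

## 1 Introduction

An *a priori* route is planned before the dispatcher knows which customers need service, and the vehicle skips those who do not. Because any two customers on the route may end up consecutive, its expected cost depends on all pairs of visits. This is an obstacle for branch-and-price (B&P), whose pricing routines rely on summarizing a partial route in a small state.

Lagos, Klapp and Toriello [14] address this obstacle by truncation. They charge only the arcs that skip fewer than $k$ customers, so a state needs only the last $k$ visits. For $n$ customers and probabilities bounded away from zero, they show that $k=O(\log(n/\epsilon))$ gives error $\epsilon$. We ask how far any other choice of states can improve on theirs, and answer the question for Euclidean costs.

### 1.1 Applications of the Euclidean VRP-PC

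Two regimes are of interest. The experiments in [14] use planar instances with probabilities between 0.5 and 0.9, where one wants very small errors. The motivating application there is same-day delivery, where a customer may represent a city block. A finer model of the service area then has more customers with smaller probabilities, and truncation eventually has to remember whole routes.

### 1.2 Contribution

Throughout, costs are Euclidean in a fixed dimension $d$, customers are independent, and
$$\alpha:=d/(d+1).$$
Our contributions are:

1. We prove unconditional lower bounds on pricing networks with relative error $\epsilon$. They may need $2^{\Omega(\epsilon^{-\alpha})}$ states. For any fixed uniform probability in $(0,1)$ they may need $2^{\Omega(\log^2(1/\epsilon))}$ states, even on a line.

2. We construct networks that match both bounds, up to the constant in the exponent and a factor $n^{O(1)}$. The construction rests on an identity that expresses expected route cost as a minimum elastic energy. It can be combined with any state network for the side constraints, including those of the ng-route relaxation [2], for which [14] leaves gap guarantees open.

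3. We show that, under the Satisfiability Hypothesis, no algorithm approximates the set partitioning bound with an exponent smaller than $\alpha$. The hard instances have time windows, two vehicles and a small uniform probability.

| Probabilities | Truncation [14] | Theorem 10 | Corollary 3 |
|---|---|---|---|
| arbitrary | $n^{O(n)}$ | $2^{O(\epsilon^{-\alpha})}n^{O(1)}$ | $2^{\Omega(\epsilon^{-\alpha})}$ |
| at least a fixed $p\in(0,1)$ | $n^{O(\log(n/\epsilon))}$ | $2^{O(\log^2(1/\epsilon))}n^{O(1)}$ | $2^{\Omega(\log^2(1/\epsilon))}$ |

Table 1: Number of states for relative error $\epsilon$. The lower bounds hold with $n=O(1/\epsilon)$. In the plane, $\alpha=2/3$.

Section 2 defines the model and pricing networks. Section 3 proves the lower bounds, Section 4 gives the matching construction, and Section 5 concludes.

### 1.3 Literature Review

The expected length of an *a priori* tour was first studied by Jaillet [13]. Approximations of it have long been used inside heuristics; see [6, 19]. The closest work to ours is [14], which brings truncation into pricing and proves upper bounds on its error. For asymmetric costs, [8] minimizes a related path objective within a logarithmic factor by a quasi-polynomial dynamic program.

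Hardness of pricing is known for routing with stochastic demands [11, 16], and [21] studies the states that ng-relaxations spend on excluding cycles. Our lower bounds involve neither random demand quantities nor cycles. We are not aware of earlier matching bounds for Euclidean pricing with probabilistic customers.

We use several known tools. Lemma 1 combines Schoenberg's embedding with an estimate of the kind proved by Ball [3]. Theorem 2 uses the fooling set method for automata [5], and Theorem 4 uses the Prouhet–Thue–Morse signs [1]. The energy in Proposition 6 has the form of Durbin and Willshaw's elastic net [10], a heuristic for the deterministic TSP. Lemma 8(a) applies the entropy bound for convex hulls [4, 7], [20, Theorem 2.6.9], whose proof uses Maurey's sampling argument [17]. We include proofs of the versions we need.

## 2 Model Formulation and Preliminaries

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$, and on $p$ where $p$ is said to be fixed. For running times, input data are rational.

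### 2.1 VRP with Probabilistic Customers

Let $C=\{1,\dots,n\}$ be the customers and $0$ the depot. Node $i$ has location $x_i\in\mathbb R^d$, and $c_{ij}=|x_i-x_j|$; locations may coincide. Customer $i$ realizes with probability $p_i\in(0,1]$. We set $p_0=1$ and $\check p=\min_i p_i$.

A route $r$ is a sequence $r(1),\dots,r(n_r)$ of customers with $1\le n_r\le n$. As in [14], repeated visits count as independent copies. With $r(0)=r(n_r+1)=0$,
$$\mathbb E(c_r)=\sum_{0\le i<j\le n_r+1}p_{r(i)}p_{r(j)}\prod_{i<\ell<j}(1-p_{r(\ell)})\;c_{r(i),r(j)}. \tag{1}$$
Let $B_r=\max_i 2p_{r(i)}c_{0,r(i)}$. The triangle inequality gives
$$B_r\le \mathbb E(c_r)\le\sum_{i=1}^{n_r}2p_{r(i)}c_{0,r(i)}\le nB_r. \tag{2}$$
If $\nu_r^i$ counts the visits of $r$ to $i$, the set partitioning relaxation over a route set $R$ is
$$f(R)=\min_{y\ge0}\Big\{\sum_{r\in R}\mathbb E(c_r)y_r:\ \sum_{r\in R}\nu_r^iy_r=1,\ i\in C\Big\}, \tag{3}$$
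possibly with a fleet limit on $\sum_r y_r$.

### 2.2 Pricing Networks

A *pricing network* $G$ is an acyclic digraph with a source, a sink and real arc costs, in which each arc is either unlabelled or labelled by a customer. Its nodes are called *states*. A source–sink path *spells* its sequence of labels, and $E^G(r)$ is the least cost of a path that spells $r$. We call $G$ *$\epsilon$-accurate* if every route satisfies
$$(1-\epsilon)\,\mathbb E(c_r)\le E^G(r)\le\mathbb E(c_r).$$
To price routes, one subtracts each customer's dual value from the arcs with that label and computes a shortest path. The network may depend on the instance in any way, but not on the dual values. In particular, a state may encode guesses about the rest of the route.

Truncation gives a pricing network with $n^{O(k)}$ states. In expectation it omits at most $n(1-\check p)^k$ travelled arcs, each of length at most $B_r/\check p$. It is therefore $\epsilon$-accurate once $(1-\check p)^k\le\epsilon\check p/n$, which is the relative form of [14, Corollary 4].

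### 2.3 Euclidean Distances

**Lemma 1.** *There are a Hilbert space $\mathcal H$ and a map $\phi:\mathbb R^d\to\mathcal H$ with $\phi(x_0)=0$ and $\|\phi(x)-\phi(y)\|^2=|x-y|$. Moreover, there is $\kappa=\kappa(d)>0$ such that every finitely supported $\xi:\mathbb Z^d\to\mathbb R$ with sum zero satisfies*
$$-\sum_{x,y}\xi(x)\xi(y)|x-y|\ \ge\ \kappa\sum_x\xi(x)^2. \tag{4}$$

*Proof.* Let $g(u)=\max\{1-|u|,0\}$, and define $g_x(u,s)=s^{-d/2}g((x-u)/s)$ on $\mathbb R^d\times(0,\infty)$. By scaling and rotation invariance,
$$\int(g_x-g_y)^2\,du=\omega(|x-y|/s)$$
for a function $\omega$ with $0<\omega(t)=O(\min\{1,t^2\})$ for $t>0$. Integrating over $s$ gives $A|x-y|$, where $A=\int_0^\infty\omega(1/s)\,ds$ is finite and positive. Take $\phi(x)=(g_x-g_{x_0})/\sqrt A$ in $L^2(du\,ds)$.

Since $\xi$ sums to zero, the left side of (4) equals $2\|\sum_x\xi(x)\phi(x)\|^2=(2/A)\|\sum_x\xi(x)g_x\|^2$. For $s<1/2$ the functions $g_x(\cdot,s)$, $x\in\mathbb Z^d$, have disjoint supports. Keeping only this range of $s$ gives (4) with $\kappa=A^{-1}\int g^2$. □

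We write $\phi_i=\phi(x_i)$, so that $\langle\phi_i,\phi_j\rangle=(c_{0i}+c_{0j}-c_{ij})/2$.

## 3 Lower Bounds for VRP-PC

We first bound the size of pricing networks, and then the running time of arbitrary algorithms.

### 3.1 Network Size

If two paths share a state, their second halves can be exchanged. We construct many routes for which every such exchange raises the expected cost.

**Theorem 2.** *There is $\gamma=\gamma(d)>0$ with the following property. For all $p\in(0,1)$ and integers $k\ge1$, $M\ge2$, there is an instance with $2kM$ customers of probability $p$ on which every $\epsilon$-accurate network with*
$$\epsilon\le\gamma\,p(1-p)^{2k}(kM)^{-1/d} \tag{5}$$
*has at least $M^{k/6}$ states.*

*Proof.* Put the depot at the origin. Choose distinct nonzero points $y_{i,a}\in\mathbb Z^d$, for $1\le i\le k$ and $1\le a\le M$, within distance $D=O((kM)^{1/d})$ of it. Place two customers at each point.

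For words $u,v\in\{1,\dots,M\}^k$, route $r_{uv}$ visits the first customers at $y_{k,u_k},\dots,y_{1,u_1}$ and then the second customers at $y_{1,v_1},\dots,y_{k,v_k}$. Call its expected cost $e_{uv}$. By (2), $e_{uv}\le4kpD$.

Let $\mu_u$ be the distribution with mass $p(1-p)^{i-1}$ at $y_{i,u_i}$ and the remaining mass at the depot. The last realized location of the first half has distribution $\mu_u$. Independently, the first realized location of the second half has distribution $\mu_v$. Hence $e_{uv}$ equals $\sum_{x,y}\mu_u(x)\mu_v(y)|x-y|$ plus a function of $u$ plus a function of $v$. If $u$ and $v$ differ in at least $k/4$ positions, applying (4) to $\mu_u-\mu_v$ gives
$$e_{uv}+e_{vu}-e_{uu}-e_{vv}\ \ge\ \tfrac12\kappa kp^2(1-p)^{2k}. \tag{6}$$

By Hoeffding's inequality, the number of words within Hamming distance $k/4$ of a given word is at most $(M-1)^{k/4}2^ke^{-k/8}\le M^{5k/6}$. A greedy choice thus yields at least $M^{k/6}$ words with pairwise distances at least $k/4$.

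For each chosen word $u$, take a cheapest path spelling $r_{uu}$ and mark the state that follows its $k$-th labelled arc. If $u\ne v$ mark the same state, exchanging halves gives
$$(1-\epsilon)(e_{uv}+e_{vu})\le E^G(r_{uv})+E^G(r_{vu})\le E^G(r_{uu})+E^G(r_{vv})\le e_{uu}+e_{vv}.$$
The left side of (6) is then at most $8\epsilon kpD$, which contradicts (5) for small enough $\gamma$. So the marked states are distinct. □

**Corollary 3.**

*(a) For all small $\epsilon$, some instance with $O(\epsilon^{-\alpha})$ customers and a uniform probability requires $2^{\Omega(\epsilon^{-\alpha})}$ states.*

*(b) Fix $p\in(0,1)$. For all small $\epsilon$, some instance on a line with $n\le1/\epsilon$ customers of probability $p$ requires $2^{\Omega(\log^2(1/\epsilon))}$ states.*

*Proof.* For (a), take $M=2$ and $p=1/k$ with $k\ge2$. Then $(1-p)^{2k}\ge1/16$, so (5) holds for some $k=\Theta(\epsilon^{-\alpha})$.

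For (b), let $\lambda=-\ln(1-p)$, $k=\lfloor\ln(1/\epsilon)/(8\lambda)\rfloor$ and $M=\lfloor\epsilon^{-1/4}\rfloor$. With $d=1$, the right side of (5) is at least $\gamma p\sqrt\epsilon/k$, which exceeds $\epsilon$ when $\epsilon$ is small. □

On the instances in (b), the bound is $n^{\Omega(\log(n/\epsilon))}$. There, no choice of states improves on truncation by more than a constant factor in the exponent.

### 3.2 Running Time

An algorithm might avoid a fixed network, for example through dominance rules that depend on the dual values. The next reduction covers all methods of computing (3).

**Theorem 4.** *For each $d$ and $\beta>0$ there is $\gamma>0$ such that the following holds. From a loopless multigraph with $m$ edges, one can build in polynomial time a VRP-PC instance in $\mathbb Z^d$ with $O(m)$ customers, a uniform probability, time windows and a fleet limit of two. All coordinates and times are polynomially bounded, all feasible routes are elementary, and (3) has an integer optimal solution. Any estimate of its value with relative error $\gamma m^{-1/\alpha}$ yields, in polynomial time, the size of a maximum cut within $\beta m$.*

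*Proof.* **Local pattern.** Let $g=2^d$. Assign to the points $0,1,\dots,2g-1$ of the first coordinate axis the signs $\xi(\cdot)$ given by the coefficients of $\prod_{i=0}^d(1-t^{2^i})$. Let $P^{+}$ and $P^{-}$ be the points of each sign; both sets have $g$ points. Define
$$\Gamma(y)=\sum_{x,x'}\xi(x)\xi(x')\,|y+x-x'|.$$
By (4), $\Gamma(0)<0$. The function $\Gamma$ is a $(2d+2)$-fold finite difference of the Euclidean norm, whose derivatives of that order are homogeneous of degree $-2d-1$. Thus $|\Gamma(y)|=O(|y|^{-2d-1})$ for $|y|\ge4g$, and for any integer $L\ge4g$,
$$\sum_{y\in L\mathbb Z^d\setminus\{0\}}|\Gamma(y)|=O(1/L). \tag{7}$$
We fix $L$ at the end, and give every customer probability $p=1/(Lm)$.

**Locations.** Delete isolated vertices and orient the edges arbitrarily. Give each edge $e$ its own site $y_e\in L\mathbb Z^d$, within distance $O(Lm^{1/d})$ of the depot. Number the incidences $a=(v,e)$ from $1$ to $2m$, keeping those of each vertex consecutive. Given vertex signs $\omega_v=\pm1$, set $\tau_a=\omega_v$ if $v$ is the tail of $e$, and $\tau_a=-\omega_v$ otherwise.

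For each vertex $v$ and each of the two values of $\omega_v$, create a *chain* of $\ell_v=g\deg(v)$ new customers. The chain runs through the incidences $a=(v,e)$ in order, with one customer at each point of $y_e+P^{\tau_a}$ from left to right. In total there are $n=4gm$ customers.

**Time windows.** Divide $[0,n]$ into consecutive slots, one of length $2\ell_v$ for each vertex in the order used above. The plus chain of $v$ subdivides its slot at offsets $2,4,\dots,2\ell_v-2$. The minus chain subdivides it at $1,3,\dots,2\ell_v-3$. In chain order, each customer $i$ thus receives an interval $[b_i,b_i']$.

Let $D$ be an integer upper bound on all distances and $W=D+1$. Service at $i$ must start at time $W(b_i+1)$ and lasts $W(b_i'-b_i)-D$. Travel takes time $\lceil c_{ij}\rceil$, vehicles leave the depot at time zero and may wait, and capacity is not binding. Then any customer can be first, and $j$ can follow $i$ exactly when $b_i'\le b_j$. In particular, feasible routes are elementary.

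The intervals have total length $2n$, and those on one route have total length at most $n$. Since $\sum_ry_r\le2$, every route used by a feasible $y$ must tile $[0,n]$. The two chains of a vertex share no interior subdivision point, so such a route takes one whole chain per vertex. Denote it by $r_\omega$. The partitioning constraints imply
$$\sum_\omega y_{r_\omega}=2,\qquad\sum_\omega y_{r_\omega}\,\omega_v=0\quad\text{for all }v. \tag{8}$$

**Expected cost.** Position $i$ of $r_\omega$ belongs to a fixed incidence $a$, and its location is one of two points $x_i^+,x_i^-$ according to $\tau_a$. By (1), $\mathbb E(c_{r_\omega})$ is a multilinear polynomial of degree at most two in the $\tau_a$. Its constant term $A$ is an explicit rational combination of distances. Its quadratic part is
$$Q(\omega)=\frac{p^2}4\sum_{a<a'}\tau_a\tau_{a'}\sum_{i\in a,\ j\in a'}(1-p)^{j-i-1}\Delta_{ij},$$
where
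$$\Delta_{ij}=|x_i^+-x_j^+|-|x_i^+-x_j^-|-|x_i^--x_j^+|+|x_i^--x_j^-|.$$
By (8), the linear part cancels in the objective of (3), so $f(R)\ge2A+2\min_\omega Q(\omega)$. Since $Q(-\omega)=Q(\omega)$, an integer solution $\{r_\omega,r_{-\omega}\}$ attains this bound.

We next estimate $4Q/p^2$. We have $|\Delta_{ij}|\le4g$ and $|(1-p)^{j-i-1}-(1-p)^{g(a'-a)}|\le gp$. Replacing the first power by the second therefore causes total error $O(pm^2)=O(m/L)$. For incidences on edges $e$ and $e'$, the inner sum becomes $(1-p)^{g(a'-a)}\Gamma(y_e-y_{e'})$.

By (7), pairs with $e\ne e'$ contribute $O(m/L)$. For the two incidences of one edge, the power is $1-O(1/L)$, and $\tau_a\tau_{a'}=1$ exactly when $\omega$ cuts the edge. As $\Gamma(0)<0$, we obtain
$$f(R)=2A+\frac{p^2}2\Big(\Gamma(0)\,(2\,\mathrm{maxcut}-m)+O(m/L)\Big).$$

Finally, (2) gives $f(R)=O(m^{1/d})$. An estimate with relative error $\gamma m^{-1-1/d}$ thus determines maxcut within $O(m/L+\gamma L^2m)$. Choose $L$ large and then $\gamma$ small. □

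The *Satisfiability Hypothesis* (SH) of Stearns and Hunt [18] is equivalent to the following statement [15, Lemma 2.1]: for no $\eta>0$ can 3-SAT be solved in time $2^{O(s^{1-\eta})}$, where $s$ counts variables and clauses. It is weaker than the Exponential Time Hypothesis, and is consistent with the recent refutations of that hypothesis discussed in [15].

**Corollary 5.** *Assume SH and let $0<\alpha'<\alpha$. No algorithm estimates (3) within relative error $\epsilon$ in time $|I|^{O(\epsilon^{-\alpha'})}$ on all two-vehicle instances $I$ with time windows in $\mathbb R^d$. In particular, time $2^{O(\epsilon^{-\alpha'})}|I|^{O(1)}$ is impossible.*

*Proof.* Dinur's nearly linear PCP theorem [9] maps a 3-CNF formula of size $s$, in polynomial time, to one with $s\log^{O(1)}s$ clauses. It preserves satisfiability, and in the unsatisfiable case every assignment violates a fixed fraction of the clauses.

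Standard gadgets carry this gap to cuts. Replace each clause by the ten clauses of size at most two from [12]; the best choice of their auxiliary variable satisfies seven if the clause is true and six otherwise. Add a reference vertex $o$ that stands for "false." A clause $a\vee b$, where possibly $a=b$, meets two of the conditions $a\ne o$, $b\ne o$, $a\ne b$ if it is true and none otherwise. Each non-constant condition asks two vertices to differ or to agree. We model these cases by an edge and by a new two-edge path, respectively.

The resulting multigraph has $m=s^{1+o(1)}$ edges, and for some fixed $\beta$, knowing its maximum cut within $\beta m$ decides the formula. By Theorem 4, the algorithm would solve 3-SAT in time $2^{s^{\alpha'/\alpha+o(1)}}$. □

## 4 Column Generation for the Euclidean VRP-PC

We now build networks that match Corollary 3. We write a route's expected cost as the least energy of a curve in $\mathcal H$, and let a path in the network guess this curve. A wrong guess can only overestimate the cost, so guesses need no verification.

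Let $\delta=2^{-b}$ for an integer $b\ge1$; we will take $\delta^2=\Theta(\epsilon)$. Choose rational numbers $\lambda_i$ with
$$(1-2\delta^2)p_i\le1-e^{-\lambda_i}\le(1-\delta^2)p_i,$$
so that $\check p/2\le\lambda_i<2b$. Let $\tilde E(r)$ be the expected cost under the probabilities $1-e^{-\lambda_i}$. Then
$$(1-4\delta^2)\,\mathbb E(c_r)\le\tilde E(r)\le\mathbb E(c_r). \tag{9}$$
The first inequality holds term by term in (1). The second holds because skipping more customers never lengthens a route.

### 4.1 Expected Cost as an Energy

Fix a route $r$. Give its visits consecutive intervals of lengths $\lambda_{r(1)},\dots,\lambda_{r(n_r)}$, which fill $[0,T]$. Note that $T<J:=2bn$. This artificial time is unrelated to time windows. Let $X(t)$ be the customer whose interval contains $t$, and the depot if $t\notin[0,T]$. Integrating over each pair of intervals and comparing with (1) gives
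$$\tilde E(r)=\iint_{s<t}e^{-(t-s)}c_{X(s),X(t)}\,ds\,dt. \tag{10}$$

Define
$$v(t)=\phi_{X(t)},\qquad\pi_t(s)=\tfrac12e^{-|t-s|},\qquad z(t)=\int_{\mathbb R}\pi_t(s)v(s)\,ds.$$
For a continuous, piecewise $C^1$ curve $w:[0,T]\to\mathcal H$, let
$$\mathcal E_r(w)=\|w(0)\|^2+\|w(T)\|^2+\int_0^T\big(\|w-v\|^2+\|w'\|^2\big)\,dt.$$
Let $\|w\|_*^2$ be the same expression with $v$ replaced by zero.

**Proposition 6.** *Every such curve satisfies $\mathcal E_r(w)=\frac12\tilde E(r)+\|w-z\|_*^2$.*

*Proof.* The curve $z$ is $C^1$, and $z''=z-v$ except at finitely many points. Since $v$ vanishes outside $[0,T]$, we have $z'(0)=z(0)$ and $z'(T)=-z(T)$. Integration by parts gives $\langle z,w\rangle_*=\int\langle v,w\rangle$ for every $w$. Therefore
$$\mathcal E_r(w)-\|w-z\|_*^2=\int\|v\|^2-\int\langle v,z\rangle=\frac14\iint_{\mathbb R^2}e^{-|t-s|}\|v(s)-v(t)\|^2\,ds\,dt.$$
By Lemma 1 and (10), this equals $\frac12\tilde E(r)$. □

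To obtain a relative error, we describe $z$ near each integer time using a local center and a local length scale. Let $\Sigma$ consist of $1$ and all integer powers of two in the intervals $[B/J,\,292nB]$, where $B$ ranges over the positive values $2p_ic_{0i}$. Then $|\Sigma|=O(n\log(nJ))$.

**Lemma 7.** *If $B_r>0$, there are nodes $a_j$ and scales $\sigma_j\in\Sigma$, for $j=0,\dots,J$, with $\sum_j\sigma_j\le292\,\mathbb E(c_r)$, such that for $t,t'\in[j,j+1]$,*
$$\int\pi_t(s)\,c_{X(s),a_j}\,ds\le\sigma_j,\qquad\int_j^{j+1}c_{X(s),a_j}\,ds\le\sigma_j/2, \tag{11}$$
$$\|z'(t)\|\le\sqrt{\sigma_j},\qquad\|z'(t)-z'(t')\|\le2\sqrt{\sigma_j|t-t'|}. \tag{12}$$

*Proof.* Let $a_j$ minimize $\int\pi_j(s)c_{X(s),a}\,ds$ over nodes $a$, and call the minimum $m_j$. Averaging over the choices $a=X(t)$ gives
$$m_j\le\iint\pi_j(s)\pi_j(t)\,c_{X(s),X(t)}\,ds\,dt.$$
Since $|s-j|+|t-j|\ge\frac12|s-t|+\frac12|s-j|$ and $\sum_je^{-|s-j|/2}\le6$, we have $\sum_j\pi_j(s)\pi_j(t)\le\frac32e^{-|s-t|/2}$.

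Let $U(u)=\int c_{X(t),X(t+u)}\,dt$. The triangle inequality gives $U(2u)\le2U(u)$, and (10) reads $\tilde E(r)=\int_0^\infty e^{-u}U(u)\,du$. Thus
$$\sum_jm_j\le3\int_0^\infty e^{-u/2}U(u)\,du=6\int_0^\infty e^{-u}U(2u)\,du\le12\,\mathbb E(c_r).$$
Let $\sigma_j$ be the least power of two that is at least $12m_j+B_r/J$. By (2), the bound on $\sum_j\sigma_j$ holds and $\sigma_j\in\Sigma$.

For $t\in[j,j+1]$ we have $\pi_t\le e\pi_j$ and $\pi_j(t)\ge1/(2e)$, which gives (11). Next,
$$z'(t)=\int\operatorname{sgn}(s-t)\,\pi_t(s)\,(v(s)-\phi_{a_j})\,ds.$$
By Jensen's inequality and (11), both $\|z'(t)\|^2$ and $\|z(t)-\phi_{a_j}\|^2$ are at most $\sigma_j$. So $z''=(z-\phi_{a_j})-(v-\phi_{a_j})$ has $L^2$ norm at most $2\sqrt{\sigma_j}$ on $[j,j+1]$, and Cauchy–Schwarz completes (12). □

### 4.2 Encoding the Curve

We first encode single points. For a node $a$ and a scale $\sigma>0$, define the convex set
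$$K(a,\sigma)=\Big\{\sum_{i=0}^n\zeta_i(\phi_i-\phi_a):\ \zeta\ge0,\ \sum_i\zeta_i\le1,\ \sum_i\zeta_ic_{ia}\le\sigma\Big\}.$$
An element is *$s$-sparse* if it has such a representation with at most $s$ nonzero $\zeta_i$.

**Lemma 8.** *Let $\eta\in(0,1]$.*

*(a) Some set $Z(a,\sigma,\eta)$ of size $2^{O(\eta^{-2\alpha})}$ has a point within $\eta\sqrt\sigma$ of each element of $K(a,\sigma)$.*

*(b) Some set $Z_s(a,\sigma,\eta)$ of size $(2/\eta)^{O(s)}$ does the same for the $s$-sparse elements.*

*Both sets contain zero and consist of rational combinations of the $\phi_i$. They can be listed in time polynomial in the input size and the stated bounds.*

*Proof.* Let $q_i$ be the least power of two that is at least $\max\{1,c_{ia}/\sigma\}$. Set $\psi_i=(\phi_i-\phi_a)/(q_i\sqrt\sigma)$ and $F=\{\psi_0,\dots,\psi_n\}$. Then $0\in F$ and $\|\psi_i\|^2\le1/q_i$. Since $q_i\le1+2c_{ia}/\sigma$, we have $\sum_i\zeta_iq_i\le3$, and hence
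$$K(a,\sigma)\subseteq3\sqrt\sigma\,\operatorname{conv}F.$$

Consider a subset of $F$ with pairwise distances greater than $t\in(0,1]$. At most one of its members has $q_i\ge4/t^2$. Members with a common value $q_i=q<4/t^2$ correspond to locations within $q\sigma$ of $x_a$ and more than $t^2q^2\sigma$ apart. By a volume comparison, there are at most $(6/(t^2q))^d$ of these. Summing over $q$, the subset has $O(t^{-2d})$ members.

Let $F_0=\{0\}$. For $j\ge1$, choose greedily a maximal subset $F_j\subseteq F$ with pairwise distances greater than $2^{-j}$. Then $|F_j|=O(4^{dj})$. For each member of $F_j$, put its difference from a nearest member of $F_{j-1}$ into a set $D_j$. These differences have norm at most $2^{1-j}$.

(a) Let $j_0$ be the least integer for which $\eta_0:=2^{-(d+1)j_0}\le\eta/30$. Set $k=4^{dj_0}=O(\eta^{-2\alpha})$ and $j_1=(2d+1)j_0$. Each point of $\operatorname{conv}F$ is within $2^{-j_1}\le\eta_0$ of $\sum_{j=1}^{j_1}\operatorname{conv}D_j$.

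By independent sampling, each point of $\operatorname{conv}D_j$ is within $2^{1-j}/\sqrt{k_j}$ of some average of $k_j$ members of $D_j$, with repetition allowed. With $i=|j-j_0|$, take
$$k_j=16^ik\quad(j\le j_0),\qquad k_j=2^{-i}k\quad(j_0<j\le j_1).$$
The error at level $j$ is $2^{1-i}\eta_0$ or $2^{1-i/2}\eta_0$, respectively. The total error is thus at most $10\eta_0$.

Level $j$ has at most $\binom{|D_j|+k_j}{k_j}$ averages. Apply $\ln\binom{u+u'}{u}\le u\ln(e(1+u'/u))$, taking $u$ to be the bound on $|D_j|$ if $j\le j_0$, and $k_j$ otherwise. In both cases the logarithm of the count is $O(k2^{-i}(i+1))$, and these sum to $O(k)$. Let $Z$ consist of zero and all sums of one average per level, multiplied by $3\sqrt\sigma$.

(b) An $s$-sparse element equals $3\sqrt\sigma\sum_i\theta_i\psi_i$, with at most $s$ terms, $\theta\ge0$ and $\sum_i\theta_i\le1$. Take the least $j$ with $2^{-j}\le\eta/6$. Replace each $\psi_i$ by a nearest member of $F_j$, and round each $\theta_i$ down to a multiple of $2^{-j}/s$. The error is at most $\eta\sqrt\sigma$, and there are at most $|F_j|^s\binom{s2^j+s}{s}$ outcomes. □

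Proposition 6 charges for errors in the derivative, so rounding $z$ separately at nearby times requires high precision. Doing so with part (a) would spoil the exponent. We instead round the coefficients of the Faber–Schauder expansion of $z$, with less precision on shorter intervals.

Divide $[0,J]$ into *cells* of length $h=\delta^4$. A *code* is a finite set of variables with finite domains, each *active* on a range of consecutive cells. Every assignment of values determines a continuous curve $w:[0,J]\to\mathcal H$. On each cell, $w$ is affine and depends only on the active variables. A *frame* of a cell is an assignment to its active variables, and the code's *width* is the largest number of frames of a cell.

**Lemma 9.** *There are codes of widths*
$$(n|\Sigma|)^2\,2^{O(\delta^{-2\alpha})}\qquad\text{and}\qquad(n|\Sigma|)^2\,2^{O(\check p^{-1}\log^2(1/\delta))},$$
*each with the following property. It contains the zero curve, and for every route with $B_r>0$ it contains a curve $w$ such that, almost everywhere on each $[j,j+1]\subseteq[0,J]$,*
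$$\|w-z\|+\|w'-z'\|=O\big(\delta\sqrt{\sigma_j+\sigma_{j+1}}\big). \tag{13}$$

*Proof.* Let $\hat z$ interpolate $z$ linearly between the endpoints of each cell. By (12), $\hat z$ satisfies (13), so it suffices to approximate $\hat z$.

**First code.** For an interval $I$, let $\Lambda_I$ be the hat function supported on $I$ with value one at its midpoint. On $[j,j+1]$,
$$\hat z(t)=(j+1-t)z(j)+(t-j)z(j+1)+\sum_Id_I\Lambda_I(t). \tag{14}$$
Here $I$ ranges over the dyadic subintervals of length $2^{-\ell}$ with $0\le\ell<4b$. The coefficient $d_I$ is the value of $z$ at the midpoint of $I$ minus the mean of its values at the endpoints. Integrating by parts,
$$d_I=-\frac{|I|}4\int\Lambda_Iz''=\frac{4^{-\ell}}8(\bar v_I-\bar z_I),$$
where $\bar v_I$ and $\bar z_I$ are the means of $v-\phi_{a_j}$ and $z-\phi_{a_j}$ under the probability density $2^{\ell+1}\Lambda_I$. By (11), both lie in $K(a_j,2^\ell\sigma_j)$, and $z(j)-\phi_{a_j}$ lies in $K(a_j,\sigma_j)$.

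For each integer $j$, the code has a variable that specifies a node $a_j$, a scale $\sigma_j\in\Sigma$, and a substitute for $z(j)$ in $\phi_{a_j}+Z(a_j,\sigma_j,\delta)$. It is active on $[j-1,j+1]\cap[0,J]$.

For each $I$, a variable active on $I$ specifies substitutes for $\bar v_I$ and $\bar z_I$. It consists of two indices into the list $Z(a_j,2^\ell\sigma_j,2^{\ell/4}\delta)$, where lists at the same level are padded to equal length. The curve $w$ is (14) with these substitutes, and is continuous for every assignment.

Only one interval $I$ per level is active on a cell. The logarithm of the width is therefore at most
$$2\log((n+1)|\Sigma|)+O\Big(\delta^{-2\alpha}\sum_{\ell\ge0}2^{-\alpha\ell/2}\Big),$$
as claimed.

For a given route, use the nodes and scales of Lemma 7 and the nearest substitutes. The first two terms of (14) then have error within (13), in both value and slope. Since $|\Lambda_I'|\le2^{\ell+1}$, level $\ell$ adds an error in value and in slope of at most
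$$2^{\ell+1}\cdot\frac{4^{-\ell}}8\cdot2\cdot2^{\ell/4}\delta\sqrt{2^\ell\sigma_j}=\tfrac12\,2^{-\ell/4}\delta\sqrt{\sigma_j}.$$
These errors sum to $O(\delta\sqrt{\sigma_j})$.

**Second code.** Let $\rho=2\ln(1/(\delta h))$ and $s=\lceil4\rho/\check p\rceil+3$. For each cell endpoint $t$, a variable active on the adjacent cells specifies a node $a$, a scale $\sigma\in\Sigma$, and a value $w(t)\in\phi_a+Z_s(a,\sigma,\delta h)$. The width follows from Lemma 8(b).

For a given route, let $j=\lfloor t\rfloor$ and split the integral $z(t)-\phi_{a_j}=\int\pi_t(u)(v(u)-\phi_{a_j})\,du$ at $|u-t|=\rho$. By Cauchy–Schwarz and (11), the outer part has norm at most $\sqrt{e^{-\rho}\sigma_j}=\delta h\sqrt{\sigma_j}$. Since every $\lambda_i\ge\check p/2$, the inner part is an $s$-sparse element of $K(a_j,\sigma_j)$. We can thus choose $w(t)$ within $2\delta h\sqrt{\sigma_j}$ of $z(t)$. Dividing the endpoint errors by $h$ bounds the error in slope and gives (13). □

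### 4.3 The Pricing Network

**Theorem 10.** *Let $\epsilon\in(0,1/2]$ and*
$$H=\min\{\epsilon^{-\alpha},\ \check p^{-1}\log^2(1/\epsilon)\}.$$
*Every Euclidean instance in $\mathbb R^d$ has an $\epsilon$-accurate pricing network with $2^{O(H)}n^{O(1)}$ states. It can be built in time $2^{O(H)}$ times a polynomial in the input size.*

*Proof.* Use the code of Lemma 9 with the smaller width bound. Divide each cell into $n$ *ticks* of length $\Delta=h/n$, and let $\ell_i=\lfloor\lambda_i/\Delta\rfloor$.

A state records the number of visits begun, the current customer and its number of remaining ticks. It also records a clock reading $\tau\in\Delta\mathbb Z\cap[0,J)$ and a frame of the cell containing $[\tau,\tau+\Delta]$. The frame determines $w$ on that cell. There are four kinds of arcs.

1. From the source, enter any state with no visits, no remaining ticks and $\tau=0$, at cost $2\|w(0)\|^2$.
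2. If no ticks remain and fewer than $n$ visits have begun, begin a visit to any customer $i$ with $\ell_i$ remaining ticks. This arc has label $i$ and cost $2(\lambda_i-\ell_i\Delta)\|w(\tau)-\phi_i\|^2$.
3. If ticks remain for customer $i$, use one and advance the clock by $\Delta$, at cost $2\int_\tau^{\tau+\Delta}(\|w-\phi_i\|^2+\|w'\|^2)$. On entering a new cell, choose any frame that agrees with the old one on their common variables.
4. If some visit has begun and no ticks remain, go to the sink at cost $2\|w(\tau)\|^2$.

The network is acyclic, and its number of states is the code's width times $(n/\delta)^{O(1)}$.

Each variable is active on consecutive cells, so the frames along a path come from a single assignment. Conversely, every assignment gives a path for every route.

Fix a route $r$ and define its clock $\theta:[0,T]\to[0,T]$, with $\theta(0)=0$, as follows. During a visit to $i$, it first stands still for time $\lambda_i-\ell_i\Delta$ and then runs at unit speed. It stands still for total time at most $n\Delta=h$, so $t-h\le\theta(t)\le t$. The path that spells $r$ with curve $w$ costs exactly $2\mathcal E_r(w\circ\theta)$. By Proposition 6,
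$$E^G(r)=\tilde E(r)+2\min_w\|w\circ\theta-z\|_*^2, \tag{15}$$
where $w$ ranges over the code.

If $B_r=0$, the zero curve gives $E^G(r)=0$. Otherwise, take $w$ from Lemma 9 and set $S_j=\sigma_{j-1}+\sigma_j+\sigma_{j+1}$, with $\sigma_{-1}=0$. For $t\in[j,j+1]\cap[0,T]$, (12) and (13) give
$$\|w(\theta(t))-z(t)\|^2=O(\delta^2S_j).$$
They give the same bound for $\|w'(\theta(t))-z'(t)\|^2$ at almost all times when the clock runs. When it stands still, the squared error in the derivative is $\|z'(t)\|^2\le S_j$, and this lasts for time at most $h\le\delta^2$. Summing over $j$ and using Lemma 7,
$$\|w\circ\theta-z\|_*^2=O\Big(\delta^2\sum_jS_j\Big)=O(\delta^2)\,\mathbb E(c_r).$$

Arc costs are nonnegative, and are rational combinations of distances. Round them down to nonnegative rationals so that no path loses more than $\delta^2$ times the least positive value $2p_ic_{0i}$. Polynomially many bits suffice. By (2), (9) and (15), for some constant $A$,
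$$(1-5\delta^2)\,\mathbb E(c_r)\le E^G(r)\le(1+A\delta^2)\,\mathbb E(c_r).$$
Divide all costs by $1+A\delta^2$, and take the largest $\delta=2^{-b}$ with $(A+5)\delta^2\le\epsilon$. □

Side constraints can now be added separately. Suppose the route set $R$ consists of the sequences spelled by a given acyclic network $G_0$. Examples are the usual state networks for capacities and time windows, with $k$-cycle elimination or ng-routes.

**Corollary 11.** *Suppose (3) is feasible, with or without a fleet limit. In time $2^{O(H)}$ times a polynomial in the size of the instance and of $G_0$, one can compute a feasible solution $y$ and a number $\hat f$ with*
$$(1-\epsilon)\sum_r\mathbb E(c_r)y_r\le\hat f\le f(R).$$

*Proof.* Form the product of $G_0$ and the network $G$ of Theorem 10. Arcs with the same label move both components, and unlabelled arcs move one. With costs inherited from $G$, the product spells exactly $R$, and the cheapest path for $r$ costs $E^G(r)$.

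Solve the linear program for a minimum-cost source–sink flow that puts total flow one on the arcs of each label and obeys the fleet limit. Its value $\hat f$ is at most $f(R)$, because $E^G(r)\le\mathbb E(c_r)$. A path decomposition gives a feasible $y$, and each path for $r$ costs at least $(1-\epsilon)\mathbb E(c_r)$. □

In Theorem 4, the network $G_0$ needs only one state per customer, besides the source and sink. Corollaries 5 and 11 therefore concern the same problem, and under SH its optimal exponent is $d/(d+1)$.

## 5 Conclusions

We have determined the worst-case size of pricing networks for the Euclidean VRP-PC, up to polynomial factors in $n$ and the constant in the exponent. At fixed probabilities and polynomially small error, the quasi-polynomial size of truncation is unavoidable, even on a line. At fixed error, its dependence on the probabilities can be removed entirely. The cost of doing so in the plane is a factor $2^{\Theta(\epsilon^{-2/3})}$.

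Our upper bounds concern pricing and the linear relaxation, and do not bound the size of a B&P tree. Their constants are large, and we make no claim that the networks are practical as stated. At fixed probabilities, our lower bound applies only to networks, and it remains open whether some other algorithm approximates (3) in time polynomial in $1/\epsilon$. Another question is whether Proposition 6 is useful with small codes fitted to an instance, since its one-sided guarantee holds for any code.

## References

[1] J.-P. Allouche and J. Shallit, *The ubiquitous Prouhet–Thue–Morse sequence*, Sequences and their Applications, Springer, 1999, pp. 1–16.

[2] R. Baldacci, A. Mingozzi, and R. Roberti, *New route relaxation and pricing strategies for the vehicle routing problem*, Operations Research **59** (2011), 1269–1283.

[3] K. Ball, *Eigenvalues of Euclidean distance matrices*, Journal of Approximation Theory **68** (1992), 74–82.

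[4] K. Ball and A. Pajor, *The entropy of convex bodies with "few" extreme points*, Geometry of Banach Spaces, Cambridge University Press, 1990, pp. 25–32.

[5] J.-C. Birget, *Intersection and union of regular languages and state complexity*, Information Processing Letters **43** (1992), 185–190.

[6] A. M. Campbell and B. W. Thomas, *Challenges and advances in a priori routing*, The Vehicle Routing Problem: Latest Advances and New Challenges, Springer, 2008, pp. 123–142.

[7] B. Carl, I. Kyrezi, and A. Pajor, *Metric entropy of convex hulls in Banach spaces*, Journal of the London Mathematical Society **60** (1999), 871–896.

[8] M. Christalla, L. Puhlmann, and V. Traub, *Approximating asymmetric a priori TSP beyond the adaptivity gap*, arXiv:2510.17595, 2025.

[9] I. Dinur, *The PCP theorem by gap amplification*, Journal of the ACM **54** (2007), no. 3, article 12.

[10] R. Durbin and D. Willshaw, *An analogue approach to the travelling salesman problem using an elastic net method*, Nature **326** (1987), 689–691.

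[11] R. Fukasawa and J. Gunter, *The complexity of branch-and-price algorithms for the capacitated vehicle routing problem with stochastic demands*, Operations Research Letters **51** (2023).

[12] M. R. Garey, D. S. Johnson, and L. Stockmeyer, *Some simplified NP-complete graph problems*, Theoretical Computer Science **1** (1976), 237–267.

[13] P. Jaillet, *A priori solution of a traveling salesman problem in which a random subset of the customers are visited*, Operations Research **36** (1988), 929–936.

[14] F. Lagos, M. A. Klapp, and A. Toriello, *Branch-and-price for routing with probabilistic customers*, manuscript, version of March 28, 2019.

[15] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch, *ETH is dead, long live SH*, arXiv:2611.02650, 2026.

[16] M. J. Ota and R. Fukasawa, *Hardness of pricing routes for two-stage stochastic vehicle routing problems with scenarios*, Operations Research, published online 2024.

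[17] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, exposé 5.

[18] R. E. Stearns and H. B. Hunt III, *Power indices and easier hard problems*, Mathematical Systems Theory **23** (1990), 209–225.

[19] H. Tang and E. Miller-Hooks, *Approximate procedures for probabilistic traveling salesperson problem*, Transportation Research Record **1882** (2004), 27–36.

[20] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[21] Z. R. You, *What should a column remember? An anatomy of the ng-route relaxation*, arXiv:2612.19839, 2026.
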